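# Minimax Estimation of Sparse Conditional Graphical Models With a Nonparametric Mean

Claude

*Autonomous unpublished manuscript*

A conditional Gaussian graphical model describes the dependence that remains among $p$ responses after adjusting for a set of predictors. Li, Chun, and Zhao obtained a Frobenius-norm rate for its precision matrix when the mean is a polynomial of fixed degree and $p$ is of smaller order than the sample size. We determine the minimax rate when the mean is nonparametric, with no restriction on the dimension. For every reproducing kernel and every design, the rate is an explicit function of the eigenvalues of the kernel matrix. It is sharp up to logarithms in general, and up to constants when the average degree is bounded. For rough Hölder means under random design we give the rate in closed form. In that case the cost of the unknown mean grows sublinearly with the average degree, so the rate is polynomially faster than the one obtained by adding up optimal entrywise errors. It is attained by chaining several residual covariance matrices in the cut norm.

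KEY WORDS: Chaining; Conditional precision matrix; Cut norm; Difference-based estimator; Gaussian graphical models; Minimax rate; Reproducing kernel Hilbert space.

## 1. INTRODUCTION

The accuracy with which a sparse precision matrix can be estimated from identically distributed observations has been studied extensively; see Yuan and Lin (2007), Rothman et al. (2008), and Cai, Liu, and Zhou (2016). Less is known when each observation has its own mean, as happens when gene expression is regulated by genetic markers.

Suppose that, given predictors $x_1,\dots,x_n$, the responses are independent and

$$\mathbf Y_i\sim N\big((f_1(x_i),\dots,f_p(x_i))^{\mathsf T},\Sigma\big),\qquad i=1,\dots,n. \tag{1}$$

This is the conditional Gaussian graphical model (CGGM). Its edges are the nonzero off-diagonal entries of $\Theta=\Sigma^{-1}$, of which there are at most $s$. Li, Chun, and Zhao (2012) estimated $\Sigma$ through a reproducing kernel Hilbert space (RKHS) and then applied a lasso penalty. Their Theorem 6 states that the squared Frobenius error is $O_P\{(p+s)\log p/n\}$. It assumes that each $f_j$ is a polynomial of fixed degree in a fixed number of predictors, and its growth condition implies $p=o(n)$. Yin and Li (2011), Cai et al. (2013), and Chen et al. (2016) allow many predictors, but with a sparse linear mean.

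For nonparametric means, the minimax theory known to us concerns a scalar variance. It was developed by Wang et al. (2008) for regular designs, and by Robins et al. (2008), Shen et al. (2020), Aronow and Lopatto (2026), and Dobriban et al. (2026) for random designs. For a $\beta$-Hölder mean of $q>4\beta$ random predictors, with $\beta\le1$, the optimal squared error is of order $n^{-8\beta/(q+4\beta)}$ (Aronow and Lopatto 2026, Theorem 1.3). High-dimensional procedures regularize a single residual covariance matrix, as in Li, Chun, and Zhao (2012) or, for time series, Liu, Song, and Feng (2026). Combining the two lines of work gives the bound $(p+s)n^{-8\beta/(q+4\beta)}$, up to logarithms.

We show that this is not the minimax rate. For $s\ge p$, let $d=s/p$ and $L=\log(ep/d)$. Apart from truncation at $p$, the rate is

$$\frac{sL}{n}+p\min\left\{d^{\frac{q}{q+4\beta}}\Big(\frac{L}{n^2}\Big)^{\frac{4\beta}{q+4\beta}},\ \Big(\frac{dL}{n^2}\Big)^{\frac{2\beta}{q}}\right\}. \tag{2}$$

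Theorem 3 proves this up to logarithms for all $n,p,s$. It proves it up to constants on a range that includes every case in which (2) tends to zero polynomially. Theorem 2 gives the corresponding result for an arbitrary RKHS and an arbitrary design, and contains the polynomial model as a special case.

Our approach uses the fact that the bias of a residual covariance matrix is positive semidefinite. By Grothendieck's inequality, its effect on a linear functional is controlled by the cut norm of that functional. Sparse matrices have small entropy in this norm. We can therefore estimate a coarse part of $\Sigma$ from a few nearly unbiased contrasts, and successively finer parts from contrasts that are more numerous and more biased.

Section 2 introduces the residual covariance matrices, and Section 3 combines them into an estimator. Section 4 bounds its risk. Sections 5 and 6 give the minimax rates for kernel and Hölder classes. Section 7 treats a convex alternative and lists what remains open.

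## 2. THE MODEL AND ITS RESIDUAL COVARIANCE MATRICES

We write $\|A\|$, $\|A\|_F$, and $|A|_\nu$ for the spectral, Frobenius, and entrywise $\ell_\nu$ norms, and $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$. The cut norm is $\|A\|_\square=\max\{x^{\mathsf T}Ay:x,y\in\{-1,1\}^p\}$. Standard facts on nets, Bernstein's inequality, and norms of random matrices can be found in Vershynin (2018).

Let $p\ge2$, $2\le s\le p^2$, and $M\ge2$. Let $\mathcal P$ be the set of symmetric $\Theta$ with $M^{-1}I\preceq\Theta\preceq MI$ and at most $s$ nonzero off-diagonal entries. Put

$$k=\min(p,s),\qquad d=s/k,\qquad L=\log(ep^2/s).$$

Thus $1\le d\le k$ and $L\ge1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $M$.

In matrix form, (1) is $Y=F+Z$, where the rows of $Z\in\mathbb R^{n\times p}$ are independent $N(0,\Sigma)$. We assume that each column of $F$ belongs to a set $\mathcal F\subseteq\mathbb R^n$.

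*Definition 1.* Numbers $b_1,\dots,b_N\in[0,\infty)$, together with $b_{N+1}=\infty$, form a *bias sequence* for $\mathcal F$ if for each $m\le N$ there is a matrix $W_m$ such that

$$0\preceq W_m\preceq I/m,\qquad \operatorname{tr}W_m=1,\qquad \sup_{f\in\mathcal F}f^{\mathsf T}W_mf\le b_m .$$

We call $S_m=Y^{\mathsf T}W_mY$ the $m$th residual covariance matrix.

Then $\mathbb ES_m=\Sigma+F^{\mathsf T}W_mF$, and $m$ acts as an effective sample size. The trace condition is the degrees-of-freedom correction of Hall and Marron (1990).

Now let $\kappa$ be any positive-semidefinite kernel, and let $\mathcal N$ be a linear space of functions. For $R>0$, let $\mathcal F_\kappa$ consist of the values at the design points of the functions $g+h$, where $g\in\mathcal N$ and $h$ has RKHS norm at most $R$. The polynomial model is the case where $\kappa=0$ and $\mathcal N$ is a space of polynomials.

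Let $V\subseteq\mathbb R^n$ be the space of values of $\mathcal N$, let $Q$ be the projection onto $V^\perp$, and let $K=\{\kappa(x_i,x_{i'})\}$. Take an orthonormal basis $e_1,\dots,e_N$ of $V^\perp$ consisting of eigenvectors of $QKQ$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Since $\mathcal F_\kappa=V+\{K^{1/2}a:|a|_2\le R\}$, we have

$$\mathcal F_\kappa=\Big\{f:\sum_{i=1}^N(e_i^{\mathsf T}f)^2/\lambda_i\le R^2\Big\}, \tag{3}$$

with the conventions $0/0=0$ and $1/0=\infty$.

*Lemma 1.* A bias sequence for $\mathcal F_\kappa$ is

$$b_m=R^2\Big/\sum_{i=m}^N\lambda_i^{-1},\qquad m=1,\dots,N+1. \tag{4}$$

*Proof.* If $W=\sum w_ie_ie_i^{\mathsf T}$ with $w_i\ge0$, then $f^{\mathsf T}Wf\le R^2\max_iw_i\lambda_i$ by (3). If $b_m\ge R^2\lambda_m/m$, take $w_i=m^{-1}I(i\le m)$. Otherwise take $w_i=b_m/(R^2\lambda_i)$ for $i\ge m$, and $w_i=0$ for $i<m$. In both cases the weights sum to 1, are at most $1/m$, and give bias at most $b_m$. ■

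## 3. A MULTISCALE ESTIMATOR OF THE PRECISION MATRIX

Fix a bias sequence. For $1\le r\le d$, define

$$\psi_0=p\max_{m\le N+1}\min\Big\{b_m^2,\frac1m\Big\},\qquad 
\psi(r)=k\max_{m\le N+1}\min\Big\{\frac{db_m^2}{r},\,b_m,\,\frac{rL}{m},\,1\Big\}.$$

With $J=\lfloor\log_2d\rfloor$, let

$$\epsilon=\psi_0^{1/2}+\sum_{j=0}^J\psi(2^j)^{1/2}. \tag{5}$$

The next lemma selects one residual covariance matrix for each resolution $r$.

*Lemma 2.* If $\psi(r)<k$, there is an $m\le N$ such that

$$k\min(db_m^2/r,\,b_m)\le\psi(r),\qquad krL/m\le2\psi(r). \tag{6}$$

If $\psi_0<p$, there is an $m\le N$ such that $pb_m^2\le\psi_0$ and $p/m\le2\psi_0$.

*Proof.* The first inequality in (6) fails at index $N+1$. Let $m+1$ be the smallest index at which it fails. By the definition of $\psi(r)$, we have $krL/(m+1)\le\psi(r)<k$. Hence $m\ge1$, and (6) follows. The second assertion is proved in the same way. ■

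We also need an entropy bound. It is a sparse counterpart of the weak regularity lemma of Frieze and Kannan (1999). The proof runs the $p$-norm algorithm (Gentile 2003) and converts its number of updates into a covering number, as in Zhang (2002).

*Lemma 3.* Let $\mathcal T$ be a set of $p\times p$ matrices, each with at most $2s$ nonzero entries and Frobenius norm at most $\epsilon$. For each $r\ge1$ there is a map $\pi:\mathcal T\to\mathcal T$ such that

$$\|A-\pi A\|_\square\le\epsilon(s/r)^{1/2}\ \text{ for all }A\in\mathcal T,\qquad \log\operatorname{card}(\pi\mathcal T)\le CprL .$$

*Proof.* Let $\nu=1+L$, let $\nu'$ be its conjugate exponent, and let $\Phi(U)=|U|_\nu^2/2$. Differentiating twice and using Hölder's inequality gives

$$\Phi(U+G)\le\Phi(U)+\langle\nabla\Phi(U),G\rangle+L|G|_\nu^2/2 .$$

Every sign matrix $xy^{\mathsf T}$ has $\ell_\nu$ norm $g=p^{2/\nu}$. For $A\in\mathcal T$,

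$$g^2|A|_{\nu'}^2\le 2s\epsilon^2(p^2/2s)^{2/\nu}\le2e^2s\epsilon^2 .$$

Put $t=\epsilon(s/r)^{1/2}/2$ and start from $U=0$. As long as $\|A-\nabla\Phi(U)\|_\square>t$, choose $x,y$ attaining this norm and add $t(Lg^2)^{-1}xy^{\mathsf T}$ to $U$. Each step lowers $\Phi(U)-\langle A,U\rangle$ by at least $t^2/(2Lg^2)$. This quantity starts at 0 and is never below $-|A|_{\nu'}^2/2$, so there are at most $8e^2rL$ steps.

Each step has at most $4^p$ possible outcomes. The final $U$ therefore takes at most $e^{CprL}$ values. Two matrices with the same final $U$ are within $2t$ in cut norm. Let $\pi$ select one representative for each value. ■

We now construct the estimator. Let $\|A\|_*=\max(\|A\|_F/\epsilon,\|A\|)$. Let $\mathcal T_0$ be a $1/2$-net, in this norm, of the unit ball of diagonal matrices, with at most $5^p$ points. For each set of $\min\{s,p(p-1)/2\}$ unordered pairs of distinct indices, take such a net, with at most $5^s$ points, for the symmetric matrices supported on these pairs. Let $\mathcal T$ be the union of the latter nets. Then $\log\operatorname{card}(\mathcal T)\le3sL$.

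For $0\le j<J$, let $\pi_j$ be the map in Lemma 3 with $r=2^j$. Let $\pi_J$ be the identity and $\pi_{-1}=0$. Let $S^{(j)}$ be the matrix $S_m$ selected by Lemma 2 for $r=2^j$, or the zero matrix if $\psi(2^j)=k$. Likewise, let $S^{\circ}$ be the matrix selected for $\psi_0$, or zero if $\psi_0=p$. We estimate $\langle A,\Sigma\rangle$ by

$$\hat\ell(A)=\begin{cases}\langle A,S^\circ\rangle,&A\in\mathcal T_0,\\[2pt] \sum_{j=0}^J\langle\pi_jA-\pi_{j-1}A,\,S^{(j)}\rangle,&A\in\mathcal T\setminus\mathcal T_0.\end{cases}$$

Finally, we take a minimum distance estimator in the spirit of Yatracos (1985):

$$\hat\Theta\in\operatorname*{argmin}_{\Theta'\in\mathcal P}\ \max_{A\in\mathcal T_0\cup\mathcal T}\big|\hat\ell(A)-\langle A,\Theta'^{-1}\rangle\big|. \tag{7}$$

The criterion is continuous and $\mathcal P$ is compact, so a measurable minimizer exists.

## 4. CONVERGENCE RATE IN ARBITRARY DIMENSION

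*Theorem 1.* For any $\mathcal F$ and any bias sequence for it, the estimator (7) satisfies

$$\mathbb E\|\hat\Theta-\Theta\|_F^2\le C\min(\epsilon^2,\ \psi_0+k)$$

for all $\Theta\in\mathcal P$ and all $F$ with columns in $\mathcal F$.

The theorem assumes no relation among $n$, $p$, and $s$. It also needs no bound on the maximum degree and no irrepresentability condition.

*Proof.* Let $\xi$ be the value of the criterion in (7) at the true $\Theta$. Put $\Delta=\Theta-\hat\Theta$ and $\Gamma=\hat\Theta^{-1}-\Sigma=\hat\Theta^{-1}\Delta\Sigma$. Then $|\langle A,\Gamma\rangle|\le2\xi$ on the nets. Hence $|\langle A,\Gamma\rangle|\le4\xi\|A\|_*$ on each of the subspaces from which they were drawn.

The diagonal and off-diagonal parts of $\Delta$ lie in such subspaces, and have norms at most $\|\Delta\|_*$ and $2\|\Delta\|_*$. Therefore

$$M^{-2}\|\Delta\|_F^2\le\langle\Delta,\Gamma\rangle\le12\xi\max(\|\Delta\|_F/\epsilon,\,M),$$

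which gives

$$\|\Delta\|_F^2\le C(\xi^2/\epsilon^2+\xi). \tag{8}$$

We now bound $\xi$ in $L_2(\mathbb P)$. Fix $j$, and write $r=2^j$, $\psi=\psi(r)$, and $\mathcal A=\{\pi_jA-\pi_{j-1}A:A\in\mathcal T\}$. Each $A\in\mathcal A$ is symmetric with at most $4s$ nonzero entries, and

$$\|A\|_F\le2\epsilon,\quad\|A\|\le2,\quad\|A\|_\square\le3\epsilon(s/r)^{1/2},\quad\log\{2\operatorname{card}(\mathcal A)\}\le CkrL. \tag{9}$$

The third bound follows from Lemma 3 if $j>0$, and from $\|A\|_\square\le|A|_1$ if $j=0$. The fourth follows from Lemma 3 if $j<J$, in which case $k=p$, and from $s\le2kr$ if $j=J$.

Let $\xi_j=\max_{A\in\mathcal A}|\langle A,S^{(j)}-\Sigma\rangle|$. We claim that

$$\|\xi_j\|_{L_2}\le C\epsilon\psi^{1/2}. \tag{10}$$

If $\psi=k$, then $S^{(j)}=0$. Since $A$ has rank at most $4k$, we have $|\langle A,\Sigma\rangle|\le4M\epsilon k^{1/2}$, and (10) holds.

Otherwise, let $m$ satisfy (6), and write $W=W_m$, $b=b_m$, $B=F^{\mathsf T}WF$, and $U=F^{\mathsf T}WZ$. Then

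$$\langle A,S_m-\Sigma\rangle=\langle A,Z^{\mathsf T}WZ-\Sigma\rangle+\langle A,B\rangle+2\langle A,U\rangle. \tag{11}$$

The first term is a linear combination of independent centered $\chi_1^2$ variables. Its coefficients have Euclidean norm at most $M\|A\|_F/\sqrt m$ and absolute values at most $M\|A\|/m$. By Bernstein's inequality, a union bound, and (9), its maximum absolute value over $\mathcal A$ has $L_2$ norm at most

$$C\{\epsilon(krL/m)^{1/2}+krL/m\}\le C\epsilon\psi^{1/2}.$$

Here we used (6) and $\psi\le\epsilon^2$. For the other two terms we distinguish two cases.

*Case 1: $db\le r$.* Then $sb^2/r\le\psi$ by (6). Grothendieck's inequality (see Alon and Naor 2006) states that $|\sum A_{il}\langle u_i,u_l\rangle|\le2\|A\|_\square$ for vectors $u_i$ of length at most 1. Since $B$ is a Gram matrix with diagonal entries at most $b$,

$$|\langle A,B\rangle|\le2b\|A\|_\square\le6\epsilon\psi^{1/2}.$$

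The entries of $U$ are centered normal with variances at most $\sigma^2=Mb/m$. We may assume $b>0$, and then $\mathbb E\exp\{U_{il}^2/(4\sigma^2)\}\le\sqrt2$. Let $T$ be the sum of the $s'=\min(4s,p^2)$ largest values of $U_{il}^2$. By convexity,

$$\exp\{T/(4\sigma^2s')\}\le\frac1{s'}\sum_{i,l}\exp\{U_{il}^2/(4\sigma^2)\}.$$

Jensen's inequality now gives

$$\mathbb ET\le4\sigma^2s'\log(\sqrt2p^2/s')\le CsLb/m\le CkrL/m\le C\psi .$$

Since $|\langle A,U\rangle|\le2\epsilon T^{1/2}$, (10) follows.

*Case 2: $db>r$.* Then $kb\le\psi<k$ by (6). Thus $b<1$, $d>1$, and $k=p$. Consequently,

$$|\langle A,B\rangle|\le\|A\|\operatorname{tr}B\le2pb\le2\psi .$$

Also, $\langle A,U\rangle=\langle WFA,Z\rangle$ is centered normal with variance at most $4Mpb/m$. Its maximum absolute value over $\mathcal A$ has $L_2$ norm at most $C(pb\cdot krL/m)^{1/2}\le C\psi$. This proves (10).

Next let $\xi_\circ=\max_{A\in\mathcal T_0}|\langle A,S^\circ-\Sigma\rangle|$. If $\psi_0=p$, then $\xi_\circ\le M\epsilon\sqrt p$. Otherwise take $m$ from the second part of Lemma 2, so that $b=b_m<1$. Apply Bernstein's inequality to the first term of (11), and the Cauchy–Schwarz inequality on the diagonal to the other two. This gives

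$$\|\xi_\circ\|_{L_2}\le C\{\epsilon(p/m)^{1/2}+p/m+\epsilon\sqrt p\,b+\epsilon(pb/m)^{1/2}\}\le C\epsilon\psi_0^{1/2}.$$

The increments $\pi_jA-\pi_{j-1}A$ sum to $A$, so $\xi\le\xi_\circ+\sum_j\xi_j$. By (5), $\|\xi\|_{L_2}\le C\epsilon^2$. Then (8) bounds the risk by $C\epsilon^2$.

Finally, if $s\le p$, then $J=0$ and $\epsilon^2\le2(\psi_0+k)$. If $s>p$, then $\|\Delta\|_F^2\le M^2p=M^2k$. ■

## 5. MINIMAX RATE: ARBITRARY KERNELS

For the lower bound we subtract a matrix $D$ from the noise covariance and restore it through a random mean. For a scalar variance this device appears in Wang et al. (2008). Here $D$ must be positive semidefinite with a small diagonal, while $(I-D)^{-1}$ remains sparse. We begin by constructing large families with these properties.

*Definition 2.* Let $H\ge v\ge1$ and $\gamma\ge1$. A random positive-semidefinite $p\times p$ matrix $G$, taking finitely many values, is of *type* $(v,\gamma,H)$ if

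1. $G$ has at most $s$ nonzero off-diagonal entries and at most $C_0v$ nonzero rows;
2. $\max_jG_{jj}\le1$ and $\|G\|\le C_0\gamma$;
3. $\mathbb P(\|G-A\|_F^2\le c_0v\gamma)\le e^{-c_0H}$ for every matrix $A$.

*Lemma 4.* For suitable absolute constants $c_0$ and $C_0$, there exist random matrices of the following types:

- (a) $(p,1,p)$;
- (b) $(k,\gamma,kL)$, for $1\le\gamma\le d$;
- (c) $(p,1,sL)$, if $s\ge p$;
- (d) $(p,\gamma,pr)$, if $s\ge p$, $\gamma\ge1$, $r\ge1$, and $\gamma r\le d$.

In (a) and (b), $G$ is a sum of matrices $\mathbf 1_I\mathbf 1_I^{\mathsf T}$ over disjoint index sets $I$.

*Proof.* A ball that contains a value of $G$ lies within the ball of twice the radius about that value. It is therefore enough to verify property 3 when $A$ is a value of $G$.

(a) Let $G$ be diagonal with independent Bernoulli$(1/2)$ entries. By Hoeffding's inequality, it differs from $A$ in at most $p/4$ places with probability at most $e^{-p/8}$.

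If $p<64$, all the parameters are bounded, and this construction also serves for (b)–(d). Assume from now on that $p\ge64$.

(b) Put $a=\lceil\gamma/64\rceil\le p/32$. Form $2a$ disjoint layers of $w=\lfloor p/(2a)\rfloor\ge16$ vertices each. Note that $\log w\ge cL$.

Consider $t$ independent uniform injections from $\{1,\dots,u\}$ to $\{1,\dots,w\}$, where $u\le w/2$. Revealing their values one at a time shows that they agree with given injections in at least half of the $tu$ positions with probability at most

$$2^{tu}(2/w)^{tu/2}\le w^{-tu/8}. \tag{12}$$

Take $u=\lceil k/(16a)\rceil\le p/(8a)\le w/2$ and injections $\sigma_1,\dots,\sigma_a$. For $i\le u$, let $I_i$ contain vertex $i$ of layer $l$ and vertex $\sigma_l(i)$ of layer $a+l$, for all $l\le a$. Let $G=\sum_i\mathbf 1_{I_i}\mathbf 1_{I_i}^{\mathsf T}$.

This matrix has $2au\le Ck$ nonzero rows and norm $2a$. The number of its nonzero off-diagonal entries is $2u\le k$ if $a=1$. If $a>1$, then $k=p$ and the number is at most $ap/2\le s$. Each disagreement between injections changes at least $a$ entries by 1, and different disagreements concern different entries. Since $a^2u\ge ck\gamma$ and $au\log w\ge ckL$, property 3 follows from (12).

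(c) Use the same layers with $a=\lceil d/64\rceil$, and let $u=\lfloor w/2\rfloor$. Take $a^2$ injections $\sigma_{ll'}$. Join vertex $i\le u$ of layer $l$ to vertex $\sigma_{ll'}(i)$ of layer $a+l'$. The resulting bipartite graph has maximum degree at most $a$ and has $a^2u\le s/2$ edges.

Marcus, Spielman, and Srivastava (2015) proved that every graph has a signed adjacency matrix $\Lambda$ whose eigenvalues are at most the spectral radius of its universal cover. That radius is at most $2\sqrt a$ here, and bipartiteness gives $\|\Lambda\|\le2\sqrt a$. Let $G=I+\Lambda/(2\sqrt a)$. Each disagreement changes an entry by $1/(2\sqrt a)$. Since $au\ge cp$ and $a^2u\log w\ge csL$, (12) again gives property 3.

(d) Put $\gamma_1=\lceil\gamma/4\rceil$, $r_1=\lceil r/4\rceil$, and $a=\gamma_1r_1$. Then $a=1$ or $a\le d/2$. Let $u=\lfloor p/(2a)\rfloor$, so that $au\ge p/4$. Let $U$ consist of $\gamma_1$ stacked copies of $I_{r_1}$.

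Let $V_1,\dots,V_u$ be independent $a\times r_1$ matrices with independent symmetric entries $\pm r_1^{-1/2}$, each conditioned on $\|V_i\|^2\le C\gamma_1$. For large $C$, each conditioning event has probability at least $0.99$. Let $G$ be block diagonal, padded with zeros, with blocks

$$\begin{pmatrix}U\\V_i\end{pmatrix}\begin{pmatrix}U\\V_i\end{pmatrix}^{\mathsf T},\qquad i=1,\dots,u .$$

Properties 1 and 2 hold because $2a-1\le d$ and $U^{\mathsf T}U=\gamma_1I$. The latter identity also shows that changing $t$ signs changes $G$ by at least $4t\gamma_1/r_1$ in squared Frobenius norm. The probability that at most a quarter of the $uar_1$ signs differ from given ones is at most $0.99^{-u}e^{-uar_1/8}\le e^{-uar_1/10}$. This gives property 3. ■

Given $G$ of type $(v,\gamma,H)$ and real numbers $b>0$, $m\ge1$, and $0<\eta\le1/(2C_0)$, define

$$\theta=\eta\min\Big\{b,\frac1\gamma,\Big(\frac{H}{mv\gamma}\Big)^{1/2}\Big\},\qquad\Theta=I+\theta G,\qquad D=I-\Theta^{-1}. \tag{13}$$

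Then $\Theta\in\mathcal P$ and $0\preceq D\preceq\theta G$. So $D$ has at most $C_0v$ nonzero rows, and

$$D_{jj}\le\eta b,\qquad\|D\|\le C_0\eta\min(1,\gamma b),\qquad m\|D\|_F^2\le C_0^2\eta^2H. \tag{14}$$

In what follows, constants do not depend on $\eta$. Let $\mathbb Q_0$ be the standard normal law on $\mathbb R^{n\times p}$, and let $\chi(\mathbb Q)=\int(d\mathbb Q/d\mathbb Q_0)^2\,d\mathbb Q_0$. For a symmetric $T$ with $\|T\|\le1/2$, direct integration gives

$$\chi\{N(0,I+T)\}=\det(I-T^2)^{-1/2}\le\exp(\|T\|_F^2). \tag{15}$$

*Lemma 5.* Suppose that for each value of $G$ there is a prior on the mean under which the law $\mathbb Q_G$ of $Y$, with $\Theta$ as in (13), satisfies $\chi(\mathbb Q_G)\le e^{c_0H/2}$. Then every estimator of $\Theta$ has Bayes risk at least

$$c\eta^2\min\{v\gamma b^2,\ v/\gamma,\ H/m\}. \tag{16}$$

*Proof.* Given an estimator $\check\Theta$, put $\check G=(\check\Theta-I)/\theta$. If $Y\sim\mathbb Q_0$ independently of $G$, the event $\|\check G-G\|_F^2\le c_0v\gamma$ has probability at most $e^{-c_0H}$. By the Cauchy–Schwarz inequality, its probability under the actual joint law is at most $e^{-c_0H/4}\le e^{-c_0/4}$. Off this event the loss exceeds $c_0v\gamma\theta^2$. ■

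Let $\mathcal R_\kappa$ be the minimax value of $\mathbb E\|\check\Theta-\Theta\|_F^2$ over $\Theta\in\mathcal P$ and all $F$ with columns in $\mathcal F_\kappa$, the design being fixed. With $b_m$ as in (4), put

$$\Psi=\max_{1\le r\le d}\psi(r)=k\max_{m\le N+1}\min\Big\{db_m^2,\ b_m\Big(\frac{dL}{m}\Big)^{1/2},\ b_m,\ \frac{dL}{m},\ 1\Big\}. \tag{17}$$

*Theorem 2.* For every kernel, every design, and all $\mathcal N$, $R$, $n$, $p$, and $s$,

$$c\{\psi_0+\psi(1)+\psi(d)+\Psi/L\}\ \le\ \mathcal R_\kappa\ \le\ C\epsilon^2\ \le\ C\{\psi_0+\Psi\log^2(2d)\}.$$

Thus $\psi_0+\Psi$ is the minimax rate up to logarithms in $p$. The lower bound matches $\epsilon^2$ up to constants whenever the sum in (5) is of the order of its first and last terms. Since $\psi(r)\le r\psi(1)$, this includes every kernel and design when $s=O(p)$.

An entrywise analysis would balance only the terms $db_m^2$ and $dL/m$ in (17). The second and third terms come from the positivity of the bias, and they have no effect when $d=1$.

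*Proof.* The upper bounds follow from Lemma 1 and Theorem 1.

For the lower bound, fix $m\le N+1$ with $b_m>0$, and use (13) with $b=\min(b_m,1)$. Let $P=I-\sum_{i<m}e_ie_i^{\mathsf T}$ and $F=P\Xi D^{1/2}$, where $\Xi$ has independent standard normal entries. Since $\Sigma=I-D$, the law of $Y$ is $N\{0,I-(I-P)\otimes D\}$. By (14) and (15), its value of $\chi$ is at most $e^{C\eta^2H}$.

For the $j$th column of $F$, the sum in (3) has expectation $D_{jj}R^2/b_m\le\eta R^2$. So each column belongs to $\mathcal F_\kappa$ with probability at least $1-\eta$. All but at most $C_0v$ columns are zero.

The Gaussian correlation inequality (Royen 2014) states that a centered Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. Hence all columns belong to $\mathcal F_\kappa$ with probability at least $e^{-C\eta v}$. Condition the prior on this event. This multiplies the density of $Y$ by at most $e^{C\eta v}$. Since $v\le H$, we obtain $\chi(\mathbb Q_G)\le e^{C\eta H}$. Lemma 5 therefore applies with a small constant $\eta$.

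Type (a) now gives $\mathcal R_\kappa\ge c\psi_0$, after maximizing over $m$. For $1\le r\le d$, the choice $\gamma=\min(d/r,1/b)$ yields

$$\min(\gamma b^2,1/\gamma)=\min(db_m^2/r,\ b_m,\ 1).$$

With this choice, type (b) gives $c\psi(1)$. If $s\ge p$, type (c) gives $c\psi(d)$, and type (d) gives $c\psi(r)/L$ for every $r$. If $s<p$, then $d=1$ and nothing more is needed. ■

*Corollary 1.* If $\kappa(x,x)\le1$ for all $x$, $\dim V\le n/2$, and $R^2\le\sqrt n$, then

$$\mathcal R_\kappa\asymp p/n+k\min(1,dL/n).$$

This is the rate for a known mean. It holds for any number of predictors and for $p>n$. It covers the mean model of Li, Chun, and Zhao (2012, Theorem 6), and replaces their $(p+s)\log p$ by $p+s\log(ep^2/s)$. The order $\sqrt n$ cannot be increased in general: if $K=I$ and $V=\{0\}$, then $\psi_0\ge p\min(R^4/n^2,1)$.

*Proof.* The lower bound is the contribution of $m=N+1$ to $\psi_0+\psi(d)$. For $m\le\lceil N/2\rceil$, the Cauchy–Schwarz inequality gives

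$$b_m\le R^2\operatorname{tr}(K)/(N-m+1)^2\le16/\sqrt n .$$

Hence $\psi_0\le Cp/n$ and $\psi(r)\le Ck(d/r+rL)/n$. Sum the geometric series in (5) and apply Theorem 1. ■

## 6. MINIMAX RATE: HÖLDER MEANS

We now consider rougher means. Let the predictors $X_1,\dots,X_n$ be independent with a common distribution on $[0,1]^q$. Suppose that

$$|f_j(x)-f_j(x')|\le R|x-x'|_\infty^\beta,\qquad j=1,\dots,p, \tag{18}$$

where $0<\beta\le1$ and $q>4\beta$. Let $\mathcal R_\beta$ be the minimax risk over $\mathcal P$ and (18), with the expectation also taken over the design. Put $\alpha=2\beta/q<1/2$ and

$$\rho_1=d^{\frac1{1+2\alpha}}\Big(\frac L{n^2}\Big)^{\frac{2\alpha}{1+2\alpha}},\qquad\rho_2=\Big(\frac{dL}{n^2}\Big)^\alpha,$$

$$\rho=p\,n^{-\frac{4\alpha}{1+2\alpha}}+k\min\Big\{1,\ \frac{dL}n+\min(\rho_1,\rho_2)\Big\}.$$

In this section constants may also depend on $q$, $\beta$, $R$, and the numbers $\bar\mu$ and $\omega$ below.

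*Theorem 3.* The following hold for all $n$, $p$, and $s$.

1. For every design distribution, $\mathcal R_\beta\le C\rho$. The estimator does not depend on that distribution.
2. If the design has a density bounded by $\bar\mu$, then $\mathcal R_\beta\ge c\rho/\{L\log^2(en)\}$.
3. If in addition $d\rho_2\le n^{-\omega}$ for a fixed $\omega>0$, then $\mathcal R_\beta\asymp\rho$.

For $s\ge p$, $\rho$ has the order of (2) truncated at $p$. The condition in part 3 involves $p$ only through $d$ and $L$, so it allows $p$ to be much larger than $n$. Moreover,

$$d\rho_1=(d\rho_2)^{2/(1+2\alpha)}, \tag{19}$$

so the condition holds whenever $\rho\le n^{-2\omega}$.

For example, take Lipschitz means with $q=6$, $p\asymp n^{3/5}$, and $d\asymp n^{1/4}$. The minimax risk is of order $n^{-1/20}(\log n)^{2/5}$ and tends to zero. By contrast, $s$ times the optimal scalar risk is of order $n^{1/20}$ and diverges.

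*Proof.* *Part 1.* For $m\le n/2$, let $h_m$ be the smallest number such that the design contains $m$ disjoint pairs, each at distance at most $h_m$. As in Robins et al. (2008), we take differences within pairs. That is, $mW_m$ is the projection onto the span of the $m$ pair contrasts. Its bias is at most $R^2h_m^{2\beta}$.

Divide the cube into $l^q$ equal cells, with counts $n_a$. If $\sum_a\lfloor n_a/2\rfloor\ge m$, then $h_m\le1/l$. Replace the sample size by a Poisson variable with mean $n/2$, which is at most $n$ with probability at least $1/2$. The counts become independent Poisson variables with means $\mu_a$, and

$$\mathbb Ee^{-\lfloor n_a/2\rfloor}\le\exp\{-c\mu_a^2/(1+\mu_a)\}.$$

For $\mu_a\le1$ this follows from $\mathbb P(n_a\ge2)\ge c\mu_a^2$. For $\mu_a>1$ it follows by splitting $n_a$ into $\lceil\mu_a\rceil$ independent Poisson parts of equal mean. By the Cauchy–Schwarz inequality, $\sum_a\mu_a^2/(1+\mu_a)\ge n^2/\{4(l^q+n)\}$. Markov's inequality and monotonicity in the sample size give, for the original sample,

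$$\mathbb P(h_m>1/l)\le2\exp\{m-cn^2/(l^q+n)\}.$$

Take $l=\lceil\{n^2/(zm)\}^{1/q}\rceil$. Since $h_m\le1$, we find, for some $c_1\in(0,1/2]$ and all $z>0$,

$$\mathbb P(n^2h_m^q/m>z)\le2\exp\{m-2c_1\min(zm,n)\}.$$

Let $N=\lfloor c_1n\rfloor$, and let $\zeta$ be the smallest positive integer such that $h_m^q\le\zeta m/n^2$ for all $m\le N$. Then $\zeta\le n^2$. A union bound gives $\mathbb P(\zeta>z)\le Ce^{-c_1z}+2ne^{-c_1n}$ for integers $z\ge1/c_1$. Hence $\mathbb E\zeta\le C$.

Given the design, apply Theorem 1 with $b_m=R^2(\zeta m/n^2)^\alpha$ for $m\le N$. Bounding each minimum by the weighted geometric mean that eliminates $m$, we obtain $\psi_0\le C\zeta p\,n^{-4\alpha/(1+2\alpha)}$ and

$$\psi(r)\le C\zeta k\Big[\frac{rL}n+\min\Big\{\rho_1r^{-\frac{1-2\alpha}{1+2\alpha}},\ \Big(\frac{rL}{n^2}\Big)^{\frac\alpha{1+\alpha}}\Big\}\Big].$$

In the inner minimum, the first term is a decreasing power of $r$ and the second is an increasing power. Both equal $\rho_2$ at $r=d\rho_2$. Summing geometric series therefore gives

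$$\Big\{\sum_{j=0}^J\psi(2^j)^{1/2}\Big\}^2\le C\zeta k\{dL/n+\min(\rho_1,\rho_2)\}.$$

The conditional risk is at most $C\zeta\rho$, which proves part 1.

*Parts 2 and 3.* The Bayes bounds in the proof of Theorem 2, applied with zero mean and conditionally on the design, give

$$\mathcal R_\beta\ge c\{p/n+k\min(1,dL/n)\}. \tag{20}$$

For the remaining terms we use a random field. Gaussian moment matching is taken from Wang et al. (2008) and Shen et al. (2020). Weights whose squares sum to one, and factorization over clusters of design points, are also used by Aronow and Lopatto (2026).

Let $c_2=(2\cdot4^q\bar\mu)^{-1}$. For real $m\in[1,c_2n]$, put $h=(m/n^2)^{1/q}$ and $b=h^{2\beta}=(m/n^2)^\alpha$. Define

$$g(x)=\sum_{z\in\mathbb Z^q}\xi_z\varphi_z(x),\qquad\varphi_z(x)=\prod_{l=1}^q\cos\Big\{\frac\pi2\Big(\frac{x_l}h-z_l\Big)\Big\}I\Big(\Big|\frac{x_l}h-z_l\Big|<1\Big),$$

where the $\xi_z$ are independent and identically distributed. Then $\sum_z\varphi_z^2=1$, and at most $2^q$ terms are nonzero at any point. At most $3^qn^2$ terms are relevant on the cube, and the Hölder constant of $g$ is at most $Ch^{-\beta}\max|\xi_z|$, the maximum being over these terms.

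Join two design points if their distance is less than $2h$, and call the connected components clusters. The values of $g$ on different clusters are independent. By counting paths, the expected number of ordered pairs of distinct points in a common cluster is at most

$$\sum_{l\ge1}n^{l+1}\{\bar\mu(4h)^q\}^l\le Cm .$$

Each degree is stochastically dominated by a binomial variable with mean at most $1/2$. So, with probability at least $1/2$,

$$\sum_{\text{clusters of size }l\ge2}l^2\le Cm,\qquad\text{maximum degree}\le C\log(en). \tag{21}$$

We apply Lemma 5 conditionally on a design satisfying (21). The priors below do not depend on the design. Let $g_1,g_2,\dots$ be independent copies of $g$.

*Gaussian coefficients.* Take $\xi_z\sim N(0,1)$, $\eta=\eta_1/\log(en)$, and $(f_1,\dots,f_p)^{\mathsf T}=D^{1/2}(g_1,\dots,g_p)^{\mathsf T}$. The law of $Y$ is $N\{0,I+(\Lambda-I)\otimes D\}$, where $\Lambda$ is the correlation matrix of the $g(X_i)$. By (21), $\|\Lambda-I\|\le C\log(en)$ and $\|\Lambda-I\|_F^2\le Cm$. For small $\eta_1$, (14) and (15) give $\chi\le e^{C\eta_1^2H}$.

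The largest squared coefficient of $f_j$ has expectation at most $CD_{jj}\log(en)\le C\eta_1b$. Thus, with probability at least $1-C\eta_1$, the coefficients of $f_j$ lie in a centered cube on which (18) holds. Condition on these events for all $j$, as in the proof of Theorem 2. For a small constant $\eta_1$, Lemma 5 yields

$$\mathcal R_\beta\ge c\log^{-2}(en)\min\{v\gamma b^2,\ v/\gamma,\ H/m\}. \tag{22}$$

*Bounded coefficients.* We show that the logarithm in (22) can be removed if $G$ is of type (a) or (b) and $\gamma b\le n^{-\omega'}$ for a fixed $\omega'>0$.

For these types, $D=\sum_t\delta_tu_tu_t^{\mathsf T}$, where the unit vectors $u_t$ have disjoint supports. By (14), $\delta_t\le\min(1/2,n^{-\omega'})$. By Gaussian quadrature, choose a bounded $\xi_z$ that has the first $n_0=1+\lceil1/\omega'\rceil$ moments of $N(0,1)$. Let

$$(f_1,\dots,f_p)^{\mathsf T}=\sum_t\delta_t^{1/2}u_tg_t .$$

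Each nonzero $f_j$ is $D_{jj}^{1/2}$ times a single $g_t$. So (18) holds surely when $\eta$ is a small constant.

Complete the $u_t$ to an orthonormal basis. In this basis the columns of $Y$ are independent. Each is standard normal or has entries $\delta^{1/2}g(X_i)+(1-\delta)^{1/2}\varepsilon_i$, with $\delta=\delta_t$ and independent standard normal $\varepsilon_i$. Hence $\chi$ factors over columns and clusters.

Let $\mathsf H_j$ be the orthonormal Hermite polynomials. Their generating function gives $\mathbb E\,\mathsf H_j\{\delta^{1/2}x+(1-\delta)^{1/2}\varepsilon_i\}=\delta^{j/2}\mathsf H_j(x)$. By Parseval's identity, the factor for a cluster $X_1,\dots,X_l$ is

$$\sum_{j_1,\dots,j_l\ge0}\delta^{j_1+\dots+j_l}\Big[\mathbb E\prod_{i=1}^l\mathsf H_{j_i}\{g(X_i)\}\Big]^2. \tag{23}$$

The inequality $|\mathsf H_j(x)|\le e^{x^2/4}$ (Indritz 1961) gives $\mathsf H_j^2\le C_1$ on the range of $g$, for all $j$. Also, $\mathsf H_0=1$, and the terms of total degree one in (23) vanish. So (23) is at most

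$$\{1+C_1\delta/(1-\delta)\}^l-lC_1\delta\le\exp(Cl^2\delta^2).$$

The last inequality follows from Taylor expansion if $lC_1\delta\le1$, and from $1+x\le e^x$ otherwise.

When $l=1$, the identity $\sum_z\varphi_z^2=1$ implies that $g(X_1)$ has the first $n_0$ standard normal moments. In that case (23) is at most $1+2C_1\delta^{n_0+1}\le1+C\delta^2/n$. Multiplying the factors and using (21) and (14), we obtain

$$\log\chi(\mathbb Q_G)\le Cm\|D\|_F^2\le C\eta^2H .$$

Lemma 5 now gives (22) without the logarithm.

*Choice of parameters.* In each of the following three cases $m\ge1$. If the stated $m$ exceeds $c_2n$, the corresponding term of $\rho$ is already covered by (20). We therefore assume $m\le c_2n$.

First take type (a) and $m=n^{4\alpha/(1+2\alpha)}$. Then $b=m^{-1/2}$, and bounded coefficients give $\mathcal R_\beta\ge cp\,n^{-4\alpha/(1+2\alpha)}$.

Next suppose $d\rho_2\le1$, so that $\rho_1\le\rho_2\le1/d$ by (19). Take type (b) with $\gamma=d$ and $m=L/\rho_1$. Then $db^2=\rho_1$, and the minimum in (22) equals $k\rho_1$. Moreover, $\gamma b=(d\rho_2)^{1/(1+2\alpha)}\le(d\rho_2)^{1/2}$. Under the condition of part 3 we may thus use bounded coefficients with $\omega'=\omega/2$.

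Finally suppose $d\rho_2>1$, and take $m=dL$. Then $b=\rho_2\le1$, so $d>1$ and $k=p$. Use type (d) with $\gamma=1/\rho_2$ and $r=d\rho_2$. The minimum in (22) equals $k\rho_2/L$.

These bounds and (20) prove parts 2 and 3. ■

## 7. IMPLEMENTATION

The estimator (7) requires an exhaustive search. A convex alternative is the penalized likelihood of Li, Chun, and Zhao (2012), applied to a single matrix $S_m$. Following Loh and Wainwright (2017), we add a spectral constraint:

$$\tilde\Theta=\operatorname*{argmin}_{0\prec\Theta'\preceq2MI}\Big\{-\log\det\Theta'+\langle\Theta',S_m\rangle+\lambda\sum_{j\ne l}|\theta'_{jl}|\Big\}.$$

*Proposition 1.* Suppose $p\to\infty$, $\log p\le m\le N$, and $b_m=O(1)$. Let $\lambda=C\{b_m+(\log p/m)^{1/2}\}$ with $C$ sufficiently large. Then

$$\|\tilde\Theta-\Theta\|_F^2=O_P\{(p+s)b_m^2+(p+s\log p)/m\}.$$

*Proof.* Apply (11) to single entries. Bernstein's inequality and the normal tail bound give $|S_m-\Sigma|_\infty\le\lambda$ with probability tending to 1. They also give $\mathbb E\|\operatorname{diag}(S_m-\Sigma)\|_F^2=O\{p(b_m^2+1/m)\}$.

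On the constraint set, $-\log\det$ is strongly convex with modulus $(2M)^{-2}$. Put $\Delta=\tilde\Theta-\Theta$ and compare the objective at $\tilde\Theta$ and $\Theta$. On the event above,

$$\|\Delta\|_F^2/(8M^2)\le\|\Delta\|_F\{\|\operatorname{diag}(S_m-\Sigma)\|_F+2\lambda\sqrt s\}.$$

The result follows. ■

In the setting of Corollary 1, take $m=\lceil N/2\rceil$. Then $\tilde\Theta$ attains the minimax rate in probability when $L\asymp\log p$ and $d\log p\le n/4$. In the setting of Section 6, the best bound that Proposition 1 can give is at least of order $s(\log p/n^2)^{2\alpha/(1+2\alpha)}$. This exceeds $k\rho_1$ by a factor at least of order $d^{4\beta/(q+4\beta)}$.

Several questions remain open. We do not know whether this gain can be achieved in polynomial time, or without knowledge of $s$, $M$, and the mean class. The bounds in Theorem 2 can differ by logarithms when $d$ is unbounded, as can those in Theorem 3 outside the range of part 3. We have also not determined the random-design rate for $1<\beta<q/4$.
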